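# Exceptional Horizons in Forward Intensity Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The composite likelihood estimator of a log-linear forward intensity solves a separate concave problem at each of a continuum of prediction horizons. We ask how many observed events must lie beyond a horizon to guarantee a solution. The covariates are recorded continuously: $k$ of them have Lipschitz paths with continuously distributed levels, and $d$ are nondegenerate diffusions with Hölder volatility. At a fixed horizon, $k+1$ events suffice almost surely. At all horizons simultaneously, $\max(k+2,3)$ events suffice, however large $d$ is, and for $k\ge1$ this is sharp under a support condition. The case of two events and $k=0$ is critical. For Brownian covariates with a common covariance matrix, possibly with drift, two events suffice if and only if $d\le3$. Behind this result is a theorem on two independent Brownian motions: there are times at which the segment joining them lies on the boundary of their joint convex hull exactly when $d\ge4$.

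**Keywords:** Brownian convex hull, composite likelihood, critical dimension, exceptional times, forward intensity

## 1. Introduction

Forward intensity models predict a future event from the current value of a covariate process without specifying how that process evolves. In the log-linear model of Duan et al. (2012), the regression coefficient is a function of the prediction horizon. Wang, Ye and Tang (2026) estimate this function in continuous time by maximizing a composite likelihood separately at each horizon. They establish weak convergence of the resulting curve, and they obtain predictions by integrating over horizons.

This construction needs a maximizer at every horizon. Wang, Ye and Tang infer its existence from strict concavity, which gives only uniqueness. Nor is it enough to show that each horizon fails with probability zero. As the horizon varies, the covariate vectors attached to the events slide along their paths, and they may pass through a degenerate configuration at a random instant. We call such an instant an exceptional horizon.

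Existence for a single likelihood has a long history. Convex-geometric criteria were given by Barndorff-Nielsen (1978), Albert and Anderson (1984) and Jacobsen (1989). For Gaussian designs, Candès and Sur (2020) found a phase transition in the ratio of dimension to sample size for logistic regression, and Zhang et al. (2022) studied its counterpart for the Cox model. These results concern one finite design and do not cover a continuum of moving designs.

The relevant geometry has also been studied. Whether a random walk or Brownian motion absorbs a point into its convex hull is investigated by Eldan (2014) and Kabluchko (2026). The closest result for our purposes is the exact absorption formula for several walks of Kabluchko et al. (2017), which concerns a fixed time. Exceptional cone points are treated by Evans (1985), Alexander and Eldan (2018) and Burdzy (2018). The nearest critical phenomenon concerns a single path: Bass and Burdzy (1999) proved that planar Brownian motion has no cut lines, whereas cut planes exist in three dimensions, a fact that to our knowledge is due to Pemantle.

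In this study, we determine how many events exclude exceptional horizons for continuously recorded Lipschitz and diffusion covariates. Once three events remain, diffusion covariates cannot cause a failure, no matter how many of them are included. Each Lipschitz covariate with a random level and slope costs one event. With Brownian covariates alone, two events suffice in dimensions one, two and three, and in no higher dimension. To our knowledge, the geometric theorem behind this last statement is also new.

The two-event case is the main technical difficulty. The covering bound for the dimension of the exceptional set is zero for every $d$, so it cannot decide whether the set is empty. For $d\ge4$ we use a second moment over times and directions. For $d=3$, a supermartingale shows that the nearly supporting directions at a first exceptional time would form an unusually short arc. A separate estimate shows that such arcs are too rare for this to happen.

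Section 2 describes the estimator and its geometry. Section 3 states the results and their effect on prediction, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2. The Forward Intensity Estimator

### 2.1 Data and Estimation

There are $n$ independent subjects. Subject $i$ has an exit time $X_i$, an indicator $\delta_i$ that the exit was the event of interest, and a continuous covariate path $Z_i(t)=(1,\xi_i(t))$, $0\le t\le X_i$. The working model for the intensity $u$ time units after the landmark time $t$ is $\exp\{\alpha(u)\cdot Z(t)\}$. We do not assume that this model is correct.

After a change of variable, equation (8) of Wang, Ye and Tang (2026) defines $\hat\alpha_n(u)$ as the maximizer of

$$
\ell_n(\alpha;u)=\sum_{i:X_i>u}\Big[\delta_i\,\alpha\cdot Z_i(X_i-u)-\int_0^{X_i-u}e^{\alpha\cdot Z_i(t)}\,dt\Big]. \tag{1}
$$

Their estimator for the censoring intensity has the same form, so our results apply to it as well.

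Let $m(u)=\#\{i:\delta_i=1,\ X_i>u\}$ be the number of events beyond $u$. A horizon $u\ge0$ with $m(u)\ge1$ is *regular* if (1) has a unique maximizer, and *exceptional* otherwise.

### 2.2 A Geometric View of Existence

Call the $m(u)$ points $\xi_i(X_i-u)$ with $\delta_i=1$ and $X_i>u$ the *tips*. Let $K(u)$ be the convex hull of $\{\xi_i(t):X_i>u,\ 0\le t\le X_i-u\}$. The classical criterion for exponential families takes the following form.

**Lemma 1** *A horizon $u$ is exceptional if and only if some supporting hyperplane of $K(u)$ contains all the tips. If, in that case, $K(u)$ has nonempty interior, then (1) has no maximizer.*

A failure therefore requires the tips to be level in some direction, and each tip to be at the running maximum of its path in that direction. Smooth paths easily meet the second requirement, and diffusion paths rarely do.

## 3. Main Results

### 3.1 The Number of Events

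Write $\xi_i=(A_i,B_i)\in\mathbb R^k\times\mathbb R^d$, where $k+d\ge1$. All conditions and probabilities are conditional on the exit data $(X_i,\delta_i)_{i\le n}$. We use the following conditions.

**(C1)** The paths of $A_i$ are Lipschitz. Given the increments $A_i(\cdot)-A_i(0)$, the vector $A_i(0)$ has a Lebesgue density.

**(C2)** The law of $B_i$ is absolutely continuous with respect to that of a process $B(0)+\int_0^t b\,ds+\int_0^t\sigma\,d\beta$ on $[0,X_i]$. Here $\beta$ is a standard Brownian motion in $\mathbb R^d$, the coefficients are progressively measurable, $b$ has bounded paths, and $\sigma$ is invertible with Hölder continuous paths. The process may depend on $i$.

**(C3)** With positive probability, $A_i$ lies within any given distance of any given affine function. Distance is measured by the supremum norm plus the Lipschitz constant.

**(C4)** The law of $B_i$ is equivalent to that of a Brownian motion started from a standard normal vector, with a nonsingular covariance matrix common to all subjects.

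The dependence between $A_i$ and $B_i$ is unrestricted. A random intercept and slope with a positive joint density satisfy (C1) and (C3). Condition (C2) covers nonexplosive elliptic diffusions with locally Lipschitz coefficients. Condition (C4) implies (C2), and by Girsanov's theorem it covers nondegenerate stationary Ornstein–Uhlenbeck processes.

If $(X_i,\delta_i)$ has a positive conditional density given the covariate path, relative to a fixed measure, then conditioning changes the law of the path to an equivalent one. The four conditions can then be checked on the unconditional law.

**Theorem 2** *Assume (C1) and (C2).*

*(i) Almost surely, every horizon with $m(u)\ge3$ is exceptional if and only if it is exceptional for the model with $B$ removed. This part does not need the density requirement in (C1).*

*(ii) Each fixed horizon with $m(u)\ge k+1$ is almost surely regular.*

*(iii) Almost surely, all horizons with $m(u)\ge\max(k+2,3)$ are regular.*

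*(iv) If $k\ge1$ and (C3) holds, every open interval on which $m(u)=k+1$ contains an exceptional horizon with positive probability.*

Part (i) allows categorical baseline covariates. Parts (ii) and (iv) show that almost sure existence at each horizon is strictly weaker than existence of the whole curve.

### 3.2 The Critical Case

Theorem 2 leaves open whether three events are needed when $k=0$. The answer depends on $d$.

**Theorem 3** *Let $k=0$ and assume (C4).*

*(i) If $d\le3$, then almost surely all horizons with $m(u)\ge2$ are regular.*

*(ii) If $d\ge4$, every open interval on which $m(u)=2$ contains an exceptional horizon with positive probability. The exceptional horizons in it almost surely have Hausdorff dimension zero.*

*(iii) For every $d$, the exceptional horizons in an open interval on which $m(u)=1$ have Hausdorff dimension at most $1/2$ almost surely, and exactly $1/2$ with positive probability.*

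Thus, under (C1)–(C4), the least number of events that guarantees simultaneous existence is

$$
m^*(k,d)=\begin{cases}3,&k=0\text{ and }d\ge4,\\ k+2,&\text{otherwise.}\end{cases}
$$

The estimated curve exists almost surely on the whole interval from zero up to, but excluding, the $m^*$-th largest event time. The proof also gives a purely geometric statement.

**Theorem 4** *Let $W_1,W_2$ be independent standard Brownian motions in $\mathbb R^d$ started at the origin. Consider the times $t>0$ at which the segment from $W_1(t)$ to $W_2(t)$ lies in the boundary of the convex hull of $W_1[0,t]\cup W_2[0,t]$. This set is almost surely empty if $d\le3$ and almost surely nonempty if $d\ge4$.*

### 3.3 Consequences for Predictive Probabilities

The exceptional sets in Theorems 2(iv) and 3 have Lebesgue measure zero, so one might hope that integration over horizons removes them. It does not. Write $\hat\lambda(u\mid z)=\exp\{\hat\alpha_n(u)\cdot(1,z)\}$.

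**Proposition 5** *Let the covariate paths be Hölder continuous. Let $U=[u_1,u_2]$ contain no exit time, and assume that $u_2$ and almost every point of $U$ are regular. If $U$ contains no exceptional horizon, then $\int_U\hat\lambda(u\mid z)\,du<\infty$ for every $z$. Otherwise the integral is infinite for all $z$ in a nonempty open set.*

A single exceptional horizon therefore makes the predicted survival probability exactly zero for an open set of covariate values. The values constructed in the proof lie outside the range of the data.

## 4. Discussion

Existence of the forward intensity estimator is governed by the roughness of the covariates as well as by their number. For a fixed range of horizons on which the number of events tends to infinity, Theorem 2 justifies the existence claim of Wang, Ye and Tang (2026) under (C1) and (C2). In a finite sample it shows how far the range can be extended. Existence with a handful of events does not, of course, imply accuracy.

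Our results concern continuously recorded paths. The critical dimension is established only for a constant covariance matrix shared by the subjects. Its value under state-dependent volatility remains open, as does the required number of events for paths of intermediate roughness, such as fractional Brownian motion.

## Appendix A. Technical Proofs

The letters $c$ and $C$ denote positive constants that may change between occurrences. Standard facts about Brownian motion can be found in Mörters and Peres (2010).

### A.1 Proof of Lemma 1

Let $\bar\xi(u)$ be the mean of the tips. Let $\mu_u$ be the total occupation measure of the paths that generate $K(u)$, and put

$$
\Lambda_u(\theta)=\int e^{\theta\cdot(y-\bar\xi(u))}\,\mu_u(dy).
$$

Maximizing (1) over the intercept reduces the problem to minimizing $\Lambda_u$. At a minimizer $\hat\theta$,

$$
\hat\lambda(u\mid z)=m(u)\,e^{\hat\theta\cdot(z-\bar\xi(u))}/\Lambda_u(\hat\theta). \tag{2}
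$$

Suppose a unit vector $\theta_0$ satisfies $\theta_0\cdot(y-\bar\xi(u))\le0$ on $K(u)$. Then $\Lambda_u(\theta+\theta_0)\le\Lambda_u(\theta)$ for all $\theta$, so there is no unique minimizer. The inequality is strict if $K(u)$ has nonempty interior.

If there is no such vector, continuity of the paths gives $\theta\cdot(y-\bar\xi(u))>0$ on a set of positive $\mu_u$-measure for every $\theta\ne0$. Hence $\Lambda_u$ is strictly convex and tends to infinity along every ray, so it has a unique minimizer. Finally, a supporting hyperplane contains the mean of the tips if and only if it contains every tip. ∎

### A.2 Proof of Theorem 2

Let $S_1,\dots,S_N$ be a standard Gaussian random walk in $\mathbb R^d$. By Theorem 2.1 and Remark 2.2 of Kabluchko et al. (2017),

$$
P\{0\notin\operatorname{conv}(S_1,\dots,S_N)\}=2\sum_{l\ge0}P(\kappa_N=d-1-2l),
$$

where $\kappa_N$ is a sum of independent Bernoulli variables with means $1/(2j)$, $j\le N$. For $0<x<1$, the right side is at most $2x^{-d}Ex^{\kappa_N}\le2x^{-d}N^{-(1-x)/2}$. The origin is almost surely not on the boundary of the hull. Hence, for fixed $d$,

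$$
P\{\text{some unit }\theta\text{ has }\theta\cdot S_j\le0\text{ for all }j\le N\}\le N^{-1/2+o(1)}. \tag{3}
$$

For a path $B$, let $\mathcal H(B)$ be the set of $t>0$ for which some unit vector $\theta$ and some $c_0<\infty$ satisfy

$$
\theta\cdot\{B(s)-B(t)\}\le c_0(t-s),\qquad 0\le s\le t. \tag{4}
$$

**Lemma 6** *Let $B_1,\dots,B_m$ be independent and satisfy (C2). Let $Q$ be the set of $u\ge0$ with $X_i-u\in\mathcal H(B_i)$ for all $i\le m$. Each fixed point belongs to $Q$ with probability zero. Almost surely, $Q$ has Hausdorff dimension at most $1-m/2$ if $m\le2$, and is empty if $m\ge3$.*

**Proof** By absolute continuity we may work with independent copies of the processes in (C2). Adding a Lipschitz path does not change $\mathcal H$, so we may take $b=0$. By stopping $\sigma$ and taking a countable union, we may fix $c_0$ and assume that $\sigma$, $\sigma^{-1}$ and the $\gamma$-Hölder constant of $\sigma$ are bounded, for a fixed $\gamma\in(0,1]$.

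Consider one process, and let $t$ range over a compact subset of $(0,X_i]$. Fix a small $\epsilon>0$. For small $\Delta$, put $N=\lfloor\Delta^{\epsilon-1}\rfloor$, $\sigma_*=\sigma(t-N\Delta)$ and $S_j=\Delta^{-1/2}\{\beta(t-j\Delta)-\beta(t)\}$. On $[t-N\Delta,t]$ we have $|\sigma-\sigma_*|\le C\Delta^{\epsilon\gamma}$. By the exponential inequality for martingales, outside an event of probability $O(\Delta^{10})$,

$$
|B(t-j\Delta)-B(t)-\sqrt\Delta\,\sigma_*S_j|\le\Delta^{\epsilon\gamma/2}\sqrt{j\Delta},\qquad j\le N,
$$

and the oscillation of $B$ on $I=[t-\Delta^{1+\epsilon},t]$ is at most $\sqrt\Delta$.

If these bounds hold and (4) holds at a point of $I$, then some unit vector $\vartheta$ satisfies

$$
\vartheta\cdot S_j\le g_j:=C(1+\Delta^{\epsilon\gamma/2}\sqrt j),\qquad 1\le j\le N.
$$

One of the $2d$ signed coordinate vectors $e$ has $\vartheta\cdot e\ge d^{-1/2}$. The shifted walk $S_j-\sqrt d\,g_je$ then belongs to the event in (3). With $g_0=0$, the sum $\sum_{j\le N}(g_j-g_{j-1})^2$ stays bounded as $\Delta\to0$. Every moment of the Gaussian likelihood ratio for this shift is therefore bounded. Hölder's inequality and (3) bound the probability by $C(N^{-1/2+o(1)})^{1-\epsilon}$.

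Since $\epsilon$ is arbitrary, (4) holds somewhere in a given interval of length $l$ with probability at most $l^{1/2-o(1)}$. Cover a compact subset of $[0,\min_iX_i)$ by $O(1/l)$ such intervals. By independence, the expected number that meet $Q$ is at most $l^{m/2-1-o(1)}$. The claims follow on letting $l\to0$. ∎

**Proof of Theorem 2:** Let $u$ be exceptional, and let $(\theta_A,\theta_B)$ be an outer normal supplied by Lemma 1. Each tip is at the running maximum of its path in this direction, and $A_i$ is Lipschitz. So if $\theta_B\ne0$, then $X_i-u\in\mathcal H(B_i)$ for every subject that has a tip. Lemma 6 excludes this at a fixed horizon, and simultaneously at all horizons with $m(u)\ge3$. A normal with $\theta_B=0$ is exactly a normal for the model without $B$. This proves (i), and also (ii) and (iii) when $k=0$.

Let $k\ge1$, and condition on the increments of the $A_i$. At a fixed horizon, $k+1$ tips in $\mathbb R^k$ have a joint density and so lie on no common hyperplane. This proves (ii).

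The configurations of $k+2$ points on a common hyperplane form a finite union of smooth images of $\mathbb R^q$, where $q=k+(k+2)(k-1)=k(k+2)-2$. The initial values that produce such a configuration at some horizon therefore lie in a finite union of locally Lipschitz images of subsets of $\mathbb R^{q+1}$. This is a null set in $\mathbb R^{k(k+2)}$, which proves (iii).

For (iv), choose $[u_0-\epsilon,u_0+\epsilon]$ in the given interval with $\epsilon<1/4$, and label the subjects with tips $0,\dots,k$. Take affinely independent $v_1,\dots,v_k\in\mathbb R^{k-1}$ and any $v_0\in\mathbb R^{k-1}$. Consider the paths

$$
A_j(t)=\big(s_j(t-X_j+u_0),\,v_j\big),\qquad s_0=2,\quad s_1=\dots=s_k=1,
$$

and give every other subject the constant path $-e_1$. The hyperplane through tips $1,\dots,k$ is $\{y_1=u_0-u\}$. Tip $0$ lies on opposite sides of it at $u_0-\epsilon$ and $u_0+\epsilon$.

This change of side survives a small perturbation in the norm of (C3), so all the perturbed tips lie on one hyperplane at some horizon. Its normal is close to $e_1$. Hence the $k+1$ paths are increasing in the normal direction, and the remaining paths lie below the hyperplane. The horizon is exceptional, and such perturbations have positive probability. ∎

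### A.3 Proofs of Theorems 3 and 4

Let $W_1,W_2$ be independent standard Brownian motions in $\mathbb R^d$ with possibly random starting points, and let $(\mathcal F_t)$ be their usual filtration. Put $D_t=W_1(t)-W_2(t)$ and

$$
r_t(\theta)=\max_{i,j\in\{1,2\}}\ \max_{s\le t}\ \theta\cdot\{W_i(s)-W_j(t)\}.
$$

This function is nonnegative, convex and positively homogeneous in $\theta$, and $r_t(\theta)\ge|\theta\cdot D_t|$. The two endpoints lie on a supporting hyperplane with outer normal $\theta$ exactly when $r_t(\theta)=0$. Integrals over $\theta$ are taken with respect to surface measure on the unit sphere.

We use a time-reversal bound. For fixed $t$, the paths $V_i(s)=W_i(t-s)-W_i(t)$, $s\le t$, are independent Brownian motions from the origin, and they are independent of the starting points. If $(W_1(0),W_2(0))$ has a density bounded by $C_0$, then so does $W(t)=(W_1(t),W_2(t))$ given $V=(V_1,V_2)$. Hence, for nonnegative $F$,

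$$
EF(W(t),V)\le C_0\int EF(y,V)\,dy. \tag{5}
$$

The first lemma uses the harmonic function of Varadhan and Williams (1985) for obliquely reflected Brownian motion in a wedge.

**Lemma 7** *Let $\theta$ be a unit vector and $t>0$.*

*(i) For every stopping time $\rho\ge t$, we have $E[r_\rho(\theta)^{-1};\rho<\infty]\le C$, where $C$ depends only on $t$.*

*(ii) For $\eta>0$,*

$$
E\Big[\int_t^\infty 1\{r_s(\theta)\le\eta\}\,ds\,\Big|\,\mathcal F_t\Big]\le\frac{108\,\eta^3}{r_t(\theta)\vee\eta}.
$$

**Proof** Let $M_s$ be the joint running maximum of $\theta\cdot W_1$ and $\theta\cdot W_2$. Put $x_i(s)=M_s-\theta\cdot W_i(s)$, so that $r=x_1\vee x_2$. On the punctured quadrant, the harmonic function $h(x)=(x_1+x_2)/|x|^2$ satisfies

$$
\frac1r\le h\le\frac2r,\qquad|\nabla h|^2=\frac2{|x|^4},\qquad(\partial_1+\partial_2)h=-\frac{4x_1x_2}{|x|^4}.
$$

The measure $dM$ is carried by $\{x_1x_2=0\}$. By Itô's formula, $h(x(s))$, $s\ge t$, is a nonnegative local martingale until $x$ reaches the origin. It cannot tend to infinity, so the origin is never reached.

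The event $r_t(\theta)\le y$ requires two independent Brownian motions to be within $y$ of their own maxima, so it has probability at most $Cy^2$. Thus $Eh(x(t))\le C$, and optional stopping proves (i).

For (ii), Itô's formula shows that

$$
\frac{h}{1+\eta h}(x(s))+\int_t^s\frac{\eta|\nabla h|^2}{(1+\eta h)^3}(x(v))\,dv
$$

is a nonnegative local martingale. Its initial value is at most $2/(r_t(\theta)\vee\eta)$. When $r\le\eta$, we have $1+\eta h\le3\eta/r$ and $|\nabla h|^2\ge1/(2r^4)$. The integrand is then at least $1/(54\eta^3)$, which gives (ii). ∎

**Lemma 8** *Let $d\ge4$ and $0<t_1<t_2$. Assume that the starting points lie in the unit ball and have a bounded joint density. With positive probability, there are $t\in[t_1,t_2]$ and a unit vector $\theta$ such that $r_t(\theta)=0$ and $\theta\cdot W_i(t)\ge3$ for $i=1,2$.*

**Proof** Let $\Gamma$ be a closed spherical cap of angular radius $\pi/4$. For $0<\eta<1$, define

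$$
E_\eta(t,\theta)=\{r_t(\theta)\le\eta,\ \theta\cdot W_i(t)\ge3,\ |W_i(t)|\le5,\ i=1,2\},
$$

$$
Y_\eta=\eta^{-3}\int_{t_1}^{t_2}\!\int_\Gamma1_{E_\eta(t,\theta)}\,d\theta\,dt.
$$

*First moment.* Condition on the starting points. By the reflection principle, $\theta\cdot W_i(t)$ and its distance below its own running maximum have a joint density bounded below on $[3,4]\times[0,1]$. Require both values to lie in $[3,4]$ and to differ by at most $\eta/2$, and both distances to be at most $\eta/2$. Require also that the independent components orthogonal to $\theta$ have norm at most $3$. This gives $P(E_\eta(t,\theta))\ge c\eta^3$, so $EY_\eta\ge c$.

*Two directions.* Let $\theta,\theta'\in\Gamma$ make an angle $w\in(0,\pi/2]$, and let $\eta\le x\le1$. On $E_\eta(t,\theta)\cap\{r_t(\theta')\le x\}$, each $V_i$ reaches $\{\theta\cdot v\le-2\}$ without leaving

$$
\{v:\theta\cdot v\le\eta,\ \theta'\cdot v\le x\}.
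$$

Let $q$ be the probability that a Brownian motion from the origin does so. In the plane spanned by $\theta$ and $\theta'$, this set is a wedge of angle $\pi-w$. Its apex is at a distance $R_0\le2x/\sin w$ from the origin.

Suppose $R_0\le1/2$. Place the apex at zero, so that the starting point is $R_0e^{\mathrm i\phi}$ with $R_0\sin\phi=\eta$. The path must reach the unit circle inside the wedge. The map $z\mapsto z^\nu$, with $\nu=\pi/(\pi-w)\le2$, takes this sector to the unit half-disc. From a point $z$ with $|z|\le1/2$, the harmonic measure of the semicircle is at most $C\operatorname{Im}z$. Since $\sin\nu\phi\le\nu\sin\phi$,

$$
q\le CR_0^\nu\sin\nu\phi\le C\eta R_0^{w/\pi}.
$$

If $R_0>1/2$, the same bound follows from the gambler's ruin estimate $q\le\eta/2$. As $(2/\sin w)^{w/\pi}$ is bounded, we obtain $q\le C\eta x^{w/\pi}$.

The endpoints satisfy $|y_i|\le5$, $|\theta\cdot(y_1-y_2)|\le\eta$ and $|\theta'\cdot(y_1-y_2)|\le x$. This set has volume at most $C\eta x/w$. By (5),

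$$
P\{E_\eta(t,\theta),\ r_t(\theta')\le x\}\le C\eta^3x^{1+2w/\pi}/w.
$$

The same argument without $\theta'$ gives $P(E_\eta(t,\theta))\le C\eta^3$.

*Second moment.* We have $(r\vee\eta)^{-1}\le1+\int_\eta^1x^{-2}1\{r\le x\}\,dx$. Therefore

$$
E\big[(r_t(\theta')\vee\eta)^{-1};E_\eta(t,\theta)\big]\le C\eta^3w^{-2}.
$$

Order the two times in $Y_\eta^2$ and apply Lemma 7(ii) at the earlier one. This yields

$$
EY_\eta^2\le C\int_\Gamma\!\int_\Gamma w^{-2}\,d\theta\,d\theta'\le C\int_0^{\pi/2}w^{d-4}\,dw<\infty,
$$

uniformly in $\eta$. By the Cauchy–Schwarz inequality, $P(Y_\eta>0)\ge c$. The events $\bigcup_{t,\theta}E_\eta(t,\theta)$ decrease as $\eta\downarrow0$, so their intersection has positive probability. Compactness and continuity complete the proof. ∎

For the three-dimensional case we need a planar estimate. In the next two lemmas, $L=\log(1/\eta)$ with $\eta\le1/2$, and constants may depend on a number $R\ge2$.

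**Lemma 9** *Let $z$ be a complex Brownian motion started at $\mathrm i\eta$, and let $t>0$ and $0<\psi\le1$. Let $\Omega$ be the event that $z$ stays in $\{|z|<5R,\ \operatorname{Im}z\ge0\}$ during $[0,t]$ and that $\operatorname{Im}z(t)\ge1/R$. Select $j\in\{0,1,2\}$ of the two rays $\arg z=\psi$ and $\arg z=\pi-\psi$. Then, uniformly in $t$,*

$$
P\{\Omega,\ z\text{ hits each selected ray by time }t\}\le C\eta(\psi L)^j.
$$

**Proof** Stop $z$ when it leaves the open half-disc. Then $\operatorname{Im}z$ is a nonnegative martingale. At a stopping time $\tau\le t$, the conditional probability of $\Omega$ is thus at most $R\operatorname{Im}z(\tau)$. This proves the case $j=0$. If $z(\tau)$ is on either ray, the bound is at most $R\psi|z(\tau)|$.

With $\phi=\arg z$, consider the bounded harmonic function

$$
H(z)=\operatorname{Im}\big[z\{\log(5eR)+\mathrm i\pi-\log z\}\big]=(\pi-\phi)\operatorname{Re}z+\operatorname{Im}z\,\log\frac{5eR}{|z|}.
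$$

It satisfies $H(z)/|z|\ge(\pi-\phi)\cos\phi+\sin\phi$. The right side decreases in $\phi$, equals $1$ at $\pi/2$, and vanishes at $\pi$. So $H\ge0$ in the half-disc, and $H\ge|z|$ on the first ray. For the hitting time $\tau$ of that ray, optional stopping gives

$$
E[|z(\tau)|;\tau<\infty]\le H(\mathrm i\eta)\le C\eta L. \tag{6}
$$

By symmetry, (6) also holds for the second ray. This proves the case $j=1$.

For $j=2$, symmetry lets us assume that the second ray is hit first, at time $\tau$. Let $\tau'$ be the next visit to the first ray. On the second ray,

$$
H(z)\le\psi|z|\log(5eR/|z|)\le\psi(CL|z|+\eta),
$$

because $|z|\log(\eta/|z|)\le\eta$. By optional stopping and (6),

$$
E[|z(\tau')|;\tau'<\infty]\le E[H(z(\tau));\tau<\infty]\le C\psi\eta L^2.
$$

Multiplying by $R\psi$ finishes the proof. ∎

**Lemma 10** *Let $d\le3$, with any starting points. Almost surely, $r_t(\theta)>0$ for all $t>0$ and all unit vectors $\theta$.*

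**Proof** Adding independent coordinates preserves any zero of $r$, so take $d=3$. We compare the expected time spent in a set with the time spent there after a first hit. This device is standard for exceptional times; see Peres (1996) and Häggström et al. (1997). Here it must be applied to the restricted event of Step 3.

*Step 1: Localization.* Almost surely $D_t\ne0$ for all $t>0$, and neither path lies in a plane during any time interval. If $r_t(\theta)=0$, there is therefore a rational $s\in(0,t)$ with $\theta\cdot W_i(s)<\theta\cdot W_i(t)$ for both $i$. Restarting at $s$, we may assume that the starting points have a bounded joint density and lie strictly below the hyperplane.

Fix an integer $R\ge2$. Let $\rho$ be the first $t\in[1/R,R]$ at which $\max_{i,\,s\le t}|W_i(s)|\le R$, $|D_t|\ge1/R$, and some unit $\theta$ satisfies

$$
r_t(\theta)=0,\qquad\theta\cdot\{W_i(t)-W_i(0)\}\ge2/R,\quad i=1,2.
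$$

These conditions are closed and adapted, so $\rho$ is a stopping time. It suffices to prove $P(\rho<\infty)=0$. On $\{\rho<\infty\}$, let $\theta_0$ be the lexicographically smallest such vector.

*Step 2: The nearly supporting directions at time $\rho$ are concentrated.* Define the nondecreasing function

$$
\omega(x)=\max\{|\theta-\theta_0|:|\theta|=1,\ \theta\cdot\theta_0\ge0,\ r_\rho(\theta)\le x\}.
$$

Let $\theta$ attain the maximum. Every point of the shorter arc from $\theta_0$ to $\theta$ is a combination of these two vectors with coefficients in $[0,1]$. Hence $r_\rho\le x$ on the arc. The Lipschitz constant of $r_\rho$ is at most $2R$, so $r_\rho\le(1+2R)x$ within distance $x$ of the arc. For $x\le1$, this neighborhood has area at least $cx\omega(x)$. Thus

$$
\int\frac{d\theta}{r_\rho(\theta)}=\int_0^\infty\operatorname{area}\{r_\rho\le y\}\,\frac{dy}{y^2}\ge c\int_0^1\omega(x)\,\frac{dx}x.
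$$

The left side is almost surely finite by Lemma 7(i) and Fubini's theorem. Consequently, almost surely on $\{\rho<\infty\}$,

$$
L\,\omega(\sqrt\eta)\le4\int_{\eta^{1/2}}^{\eta^{1/4}}\omega(x)\,\frac{dx}x\longrightarrow0\qquad(\eta\to0). \tag{7}
$$

*Step 3: Short arcs are rare at a fixed time.* Let

$$
G_t=\{\theta:|\theta|=1,\ \theta\cdot D_t=0,\ r_t(\theta)\le\eta\},
$$

a subset of a great circle. Let $\mathcal T_t(w)$ be the event that $\max_{i,\,s\le t}|W_i(s)|\le2R$ and that $G_t$ has a connected component of length in $(0,w]$ on which $\theta\cdot\{W_i(t)-W_i(0)\}\ge1/R$ for both $i$. We claim that

$$
P(\mathcal T_t(w))\le C\eta^2L^2w,\qquad w\le1/2. \tag{8}
$$

By (5), it suffices to prove this when the endpoints $y_1\ne y_2$ are fixed and $V_1,V_2$ are free Brownian motions. The circle is then fixed, and on it $r_t(\theta)=\max_{i,s}\theta\cdot V_i(s)$.

Suppose there is a component as above with length in $(w/2,w]$. Take $\theta$ in it, let $\theta^\perp$ be a unit tangent to the circle at $\theta$, and put

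$$
z_i=\theta^\perp\cdot V_i+\mathrm i(\eta-\theta\cdot V_i).
$$

Both $z_i$ satisfy the event $\Omega$ of Lemma 9. For each choice of sign, some direction $\theta\cos\phi\pm\theta^\perp\sin\phi$ with $0<\phi\le2w$ lies outside $G_t$. For some $i$ and $s$, this forces

$$
\pm\operatorname{Re}z_i(s)\,\sin\phi>\operatorname{Im}z_i(s)\,\cos\phi.
$$

So each of the rays at angles $2w$ and $\pi-2w$ is hit by at least one of the two paths.

For fixed $\theta$, the $z_i$ are independent complex Brownian motions started at $\mathrm i\eta$. Summing Lemma 9 over the four assignments of rays to paths, these requirements have probability at most $C\eta^2(wL)^2$. On our event they hold for a set of $\theta$ of length at least $w/2$. Markov's inequality bounds its probability by $C\eta^2L^2w$. Summing over $w,w/2,w/4,\dots$ proves (8).

*Step 4: Short arcs are frequent after $\rho$.* Fix $\epsilon\in(0,1)$ and take $\eta$ small. Decompose $W_i(\rho+s)-W_i(\rho)=\beta_i(s)\theta_0+U_i(s)$ with $U_i\perp\theta_0$. Put $a=6R^2$. For $\Delta\in[\eta^2,\eta^{3/2}]$, let $F_\Delta$ be the event that, for both $i$ and all $s\le\Delta$,

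$$
\beta_i(\Delta)\in[a\sqrt\Delta,(a+1)\sqrt\Delta],\qquad-1\le\beta_i(s)\le\beta_i(\Delta)+\eta/2,\qquad|U_i(s)|\le\sqrt\Delta.
$$

By the strong Markov property, scaling and the reflection principle,

$$
P(F_\Delta\mid\mathcal F_\rho)\ge c\eta^2/\Delta. \tag{9}
$$

The restriction $\beta_i\ge-1$ removes only $O(e^{-1/(2\Delta)})$ from this probability.

Work on $F_\Delta$ and put $t=\rho+\Delta$. Both paths stay within distance $2R$ of the origin. Since $\theta_0\cdot D_\rho=0$, we have $|\theta_0\cdot D_t|\le\sqrt\Delta$. The component $D_t^\perp$ orthogonal to $\theta_0$ has norm at least $1/(2R)$. Define

$$
v=-(\theta_0\cdot D_t)\,D_t^\perp/|D_t^\perp|^2,\qquad\theta_1=\theta_0+v.
$$

Then $\theta_1\cdot D_t=0$, $|\theta_1|\ge1$ and $|v|\le2R\sqrt\Delta$. Moreover,

$$
\theta_1\cdot\{W_i(s)-W_i(t)\}\le\begin{cases}-a\sqrt\Delta+3R|v|\le0,&s\le\rho,\\ \eta/2+4R\Delta<\eta,&\rho\le s\le t.\end{cases}
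$$

Hence $\theta_1/|\theta_1|$ lies in a component of $G_t$ of positive length.

Every $\theta\in G_t$ satisfies $r_\rho(\theta)\le\eta+(a+2)\sqrt\Delta\le\sqrt\eta$. Suppose that $\omega(\sqrt\eta)\le\epsilon/L$. By connectedness, the component lies within distance $\epsilon/L$ of $\theta_0$, so its length is at most $\pi\epsilon/L$. Its points satisfy

$$
\theta\cdot\{W_i(t)-W_i(0)\}\ge2/R-3R\epsilon/L\ge1/R.
$$

Therefore $\mathcal T_{\rho+\Delta}(\pi\epsilon/L)$ occurs.

Integrating (8) over $t$ and (9) over $\Delta$ gives

$$
C\epsilon\eta^2L\ \ge\ \int_0^{R+1}P(\mathcal T_t(\pi\epsilon/L))\,dt\ \ge\ c\eta^2L\;P\{\rho<\infty,\ L\omega(\sqrt\eta)\le\epsilon\}.
$$

The constants do not depend on $\epsilon$ or $\eta$. Letting $\eta\to0$ and using (7), we obtain $P(\rho<\infty)\le C\epsilon$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 3:** Exceptional horizons are unchanged by an invertible linear map of the covariates. By (C4), we may therefore take the $B_i$ to be standard Brownian motions with standard normal starting points. Lemma 6 gives the upper bounds on dimension.

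For two subjects with events, labeled $1$ and $2$, and for $u_2<X_1\wedge X_2$, put $W_i(t)=B_i(X_i-u_2+t)$. An exceptional horizon $u<u_2$ gives a unit vector with $r_{u_2-u}(\theta)=0$. Applying Lemma 10 for all pairs and all rational $u_2$ proves (i).

For (ii), choose $[u_1,u_2]$ inside the given interval. Condition on the event that $B_i$ stays in the unit ball until time $X_i-u_2$ for $i=1,2$, and that all other paths stay there throughout. This event has positive probability. Lemma 8 then applies with $t_2=u_2-u_1$ and $t_1=t_2/2$. Its hyperplane lies above the unit ball, so it supports all of $K(u_2-t)$.

For (iii), condition in the same way with a single subject. With positive probability, the first coordinate of $W_1$ reaches $2$ before time $(u_2-u_1)/2$. Every later time up to $u_2-u_1$ at which this coordinate equals its running maximum gives an exceptional horizon. By Lévy's theorem, these times are distributed as a Brownian zero set, which has dimension $1/2$. ∎

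**Proof of Theorem 4:** The case $d\le3$ is Lemma 10. For $d\ge4$, keep both paths in the unit ball until time $1$ and then apply Lemma 8. The set of times is thus nonempty with some probability $p>0$. By scaling, the probability that it meets $(0,s)$ does not depend on $s$, so it equals $p$. Blumenthal's zero–one law gives $p=1$. ∎

### A.4 Proof of Proposition 5

The function $\Lambda_u(\theta)$ is jointly continuous for $u\in U$. At a regular horizon it exceeds $\Lambda_u(0)$ on some sphere centered at the origin, and this persists at nearby horizons. By convexity, $\hat\theta(u)$ is locally bounded. Compactness and (2) prove the first claim.

Now let $u_0\in U$ be exceptional, with outer unit normal $\theta_0$, and let $\gamma$ be a Hölder exponent of the paths. For regular $u\in U$, the function $f(y)=\theta_0\cdot(y-\bar\xi(u))$ is at most $C|u-u_0|^\gamma$ on $K(u)$. By the score equation, it integrates to zero against $e^{\hat\theta\cdot(y-\bar\xi(u))}\mu_u(dy)$. Since $\Lambda_u(\hat\theta)\le\Lambda_u(0)\le C$,

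$$
ce^{-C|\hat\theta|}\le\int|f(y)|\,e^{\hat\theta\cdot(y-\bar\xi(u))}\,\mu_u(dy)\le C|u-u_0|^\gamma.
$$

The lower bound holds because $\mu_u\ge\mu_{u_2}$ and no hyperplane carries $\mu_{u_2}$. It follows that

$$
|\hat\theta(u)|\ge c\log(1/|u-u_0|)-C. \tag{10}
$$

Choose $y_*$ in the interior of $K(u_2)$. By compactness of the sphere, there is $c_1>0$ with $\mu_{u_2}\{y:\theta\cdot(y-y_*)\ge c_1\}\ge c_1$ for every unit $\theta$. The bound $\Lambda_u(\hat\theta)\le C$ then gives $\hat\theta\cdot(\bar\xi(u)-y_*)\ge c_1|\hat\theta|-C$.

Put $v=\bar\xi(u_0)-y_*$. By continuity and (10), $\hat\theta\cdot v\ge c_1|\hat\theta|/2$ for regular $u$ near $u_0$. If $s>0$ and $|z-sv|<1$, equation (2) yields

$$
\hat\lambda(u\mid z)\ge c\exp\{(sc_1/2-C)|\hat\theta(u)|\}.
$$

For large $s$, (10) shows that this is at least a constant multiple of $|u-u_0|^{-1}$, which is not integrable. ∎
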